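\documentclass{article}
\usepackage{times, microtype, fullpage}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{enumitem, framed, natbib, caption, newfloat}
\usepackage{hyperref}

\DeclareFloatingEnvironment[name=Algorithm, placement=tbhp]{myalg}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assm}{Assumption}
\renewcommand\paragraph[1]{\smallskip\noindent{\bf #1}}
\newcommand\reals{\mathbb{R}}
\newcommand\vol{\operatorname{Vol}}
\newcommand\area{\operatorname{Area}}
\newcommand\bcap{\operatorname{Cap}}
\newcommand\clb{c_{\rm lb}}
\newcommand\cub{c_{\rm ub}}
\newcommand\norm[1]{\Vert #1 \Vert}
\newcommand\tp{\top}

\title{Dimension-Free Label Efficient Learning with One-vs-All Output Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Balcan, Dick, and Mansour showed that $L$ classes defined by a linear
  one-vs-all classifier on the unit ball of $\reals^d$ can be learned to error
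  $\epsilon$ from only $L$ labels, given an unlabeled sample whose size grows
  like $(d/\epsilon^2)^d$. Under the same assumptions and with the same $L$
  labels, we show that $\tilde O(\kappa(L/\epsilon + 1/b^2))$ unlabeled examples
  suffice in every dimension. Here $\kappa$ is the ratio between the upper and
  lower bounds on the density, and $b$ is the smallest offset of a separator.
  In the worst case over $d$, this is optimal up to logarithmic factors when
  $L \geq 3$ and $\epsilon$ is small compared with $1/\kappa$. For fixed $b$ it
  is attained in polynomial time. For error correcting output codes, we reduce
  their unlabeled sample size to less than its square root, and we prove that
  there the exponential dependence on $d$ is unavoidable.
\end{abstract}

\section{Introduction}

\paragraph{Motivation:} A learner that asks for one label per class must work
out the shape of every class from unlabeled data. This is a good trade only if
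the amount of unlabeled data is reasonable. \citet{BDM} proved that the
existence of an accurate linear output code often makes it possible to learn
from about this many labels. Their algorithms, however, need a sample that
finely covers the support of the distribution, and the size of such a sample is
exponential in the dimension. They asked for further conditions under which
much less unlabeled data is enough.

\paragraph{Overview:} We show that for one-vs-all classification no further
condition is needed. Under the hypotheses of their main result for that
setting, the dimension can be removed from the sample size altogether. For
error correcting codes the answer is the opposite: their bound can be improved,
but every learner with the same label budget needs exponentially many examples.

\paragraph{Our results:} We keep the assumptions and the label budgets of
\citet{BDM} and study the number $n$ of unlabeled examples. When we cite their
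theorems by number, we refer to the arXiv version.

\paragraph{Error correcting output codes:} In this setting the classes are more
than a distance $r$ apart, the density has $C$-thick level sets, and the budget
is one label for each of $N$ high-density components. Their Theorem~1 uses
$n = \tilde O(\epsilon^{-2}(d^{d+1}(4C/r)^{2d} + N))$. We show that
$n = \tilde O(\epsilon^{-1}(3C/r)^d)$ is enough, and that
$\epsilon^{-1}\Omega(1/r)^{d-1}$ examples are necessary even when $C = 1$ and
$N = 3$ (Theorems~\ref{thm:ecoc} and~\ref{thm:ecoclb}).

\paragraph{One-vs-all:} Here the classes are disjoint caps of the unit ball, cut
off by hyperplanes at distance at least $b$ from the origin. The density lies
between $\clb$ and $\cub = \kappa\clb$ on their union, and the budget is $L$
labels. Our main result, Theorem~\ref{thm:main}, improves the sample size in
their Theorem~4 from
\[
  \tilde O\biggl(\Bigl(\frac{\cub^4\, d}{\epsilon^2 \clb^2 b^2}\Bigr)^{d}\biggr)
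  \qquad\text{to}\qquad
  \tilde O\biggl(\frac{\kappa L}{\epsilon} + \frac{\kappa}{b^2}\biggr).
\]
The new bound does not depend on $d$, even through its logarithmic factors. For
each fixed $b$ it is achieved in polynomial time (Theorem~\ref{thm:poly}). The
main new idea is to look at the cone between the origin and the flat face of a
cap, which we call its \emph{shadow}. The shadow of a class contains no data.
We prove a geometric inequality in the converse direction: a cap whose shadow
is nearly empty either nearly equals or nearly avoids each class that is at
least as large. This gives a bound polynomial in $d$. Once $d$ is more than
polylogarithmic in the other parameters, we use concentration of measure
instead.

\paragraph{Lower bounds:} For $L \geq 3$ and small $\epsilon$, any one-vs-all
learner that uses $L$ labels needs $\Omega(\kappa L/\epsilon)$ examples in the
plane. In a suitable dimension it needs
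$\tilde\Omega(\min\{\kappa, 1/\epsilon\}/b^2)$ examples
(Theorem~\ref{thm:lb}). Both terms of our bound are therefore necessary when
$\epsilon \leq 1/\kappa$.

\paragraph{Agnostic setting:} The one-vs-all guarantees carry over to the
agnostic model of \citet{BDM}, with the same $O(L\ln(L/\delta))$ labels that
they use (Theorem~\ref{thm:agnostic}).

\section{Related Work}

Error correcting output codes are due to \citet{DB95}, and supervised learning
with output codes is analyzed by \citet{Allwein} and \citet{Daniely}. The
closest work to ours is that of \citet{BDM}, who introduced both of the models
studied here. We know of no later improvement to their bounds. Like other
analyses under cluster assumptions \citep{Rigollet, Singh}, theirs goes through
nonparametric estimation of the density or its level sets. Our upper bound for
error correcting codes sharpens their argument with relative deviation bounds,
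which \citet{CD10} used for linkage clustering. Our use of empty shadows is an
instance of the general principle of \citet{BB10} that unlabeled data can rule
out hypotheses that are incompatible with it.

Several other works learn from the absence of data. \citet{BenDavid} study the
consistency of low-density linear separators. \citet{CV23} recover a halfspace
without labels, in time polynomial in $d$, when a slab has been deleted from an
affine image of a symmetric log-concave product distribution. Their problem
resembles the two-class case in Section~\ref{sec:high}, but their moment method
uses the product structure, while our density is arbitrary up to a factor of
$\kappa$. \citet{LMZ} learn VC classes from positive examples when the
distribution is smooth with respect to a reference measure. Results of that
kind concern the union of our classes, and their cost grows with the VC
dimension.

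Clustering by concentration of pairwise distances is a standard technique for
separated mixtures \citep{AK05}, and we borrow it in Section~\ref{sec:high}. It
does not cover low dimensions or pairs of nearly hemispherical classes. Active
learners for clusters with a margin \citep{Bressan} and for halfspaces
\citep{Sharma} work under different assumptions, and their label bounds grow
with the dimension.

\section{Preliminaries}

Examples are drawn from a distribution $P$ with density $p$ on $\reals^d$, where
$d \geq 2$, and are labeled by a function $f^*$ with values in
$[L] = \{1, \dots, L\}$, where $L \geq 2$. Class $i$ is the set $K_i$, and $P$
is supported on $K = \bigcup_i K_i$. Some classes may be empty, and we ignore
those. The learner receives an iid sample $S$ of size $n$, with empirical
measure $\hat P$. It may ask for the labels of sample points only. Its output
$\hat f$ should have error $P(\hat f \neq f^*) \leq \epsilon$ with probability
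at least $1-\delta$, where $\epsilon, \delta \in (0,1/2]$. We allow $\hat f$ to
abstain, and count this as an error. A sample size written as $O(\cdot)$ means
a large enough constant times the given expression, and $\tilde O$ and
$\tilde\Omega$ hide logarithmic factors.

We write $B$ for the closed unit ball, $v_d$ for its volume, and $\area$ for
$(d-1)$-dimensional volume. If $X$ is uniform on $B$ and $u$ is a unit vector,
then in every dimension $d \geq 1$,
\begin{equation}
  \label{eq:ball}
  \Pr(|u^\tp X| \leq t) \leq t\sqrt d
  \qquad\text{and}\qquad
  \Pr(|u^\tp X| \geq t) \leq e^{-t^2 d/2}.
\end{equation}
The first bound holds because $v_{d-1}/v_d \leq \sqrt d/2$. The second holds
because $\{x \in B : u^\tp x \geq t\}$ fits in a half-ball of radius
$\sqrt{1-t^2}$. We also use the following consequence of the relative deviation
bounds of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL05}.

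\begin{lem}
  \label{lem:vc}
  Let $\mathcal E$ be a family of sets that cuts out at most $G$ subsets of any
  $2n$ points, and let $\Delta = 4\ln(8G/\delta)/n$. With probability at least
  $1-\delta$, every $E \in \mathcal E$ satisfies $P(E) \leq 2\hat P(E) + \Delta$
  and $\hat P(E) \leq 2P(E) + \Delta$.
\end{lem}

\section{Error Correcting Output Codes}

We begin with the setting in which an exponential sample is needed.

\begin{assm}
  \label{assm:ecoc}
  The set $K$ has diameter at most $1$. There are affine functions
  $h_1, \dots, h_m$, no $d+1$ of which vanish at a common point, and codewords
  in $\{\pm 1\}^m$, one per class, at pairwise Hamming distance at least
  $2\beta + d + 1$. At each point of $K$, the signs of the $h_j$ differ from the
  codeword of its class in at most $\beta$ places.
\end{assm}

By Lemma~1 of \citet{BDM}, points of different classes are then more than some
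distance $g > 0$ apart. Following them and \citet{Steinwart}, we say that $p$
has \emph{$C$-thick level sets}, where $C \geq 1$, if there are
$\lambda_0, \sigma_0 > 0$ with the following property. For all
$\lambda \leq \lambda_0$ and $\sigma < \sigma_0$, each point of
$\{p \geq \lambda\}$ is within $C\sigma$ of the center of a ball of radius
$\sigma$ contained in $\{p \geq \lambda\}$.

We use their single-linkage learner with a different stopping constant. It
links sample points at distance at most $r$. It then labels the resulting
clusters from largest to smallest, with one query each, until at most
$3\epsilon n/4$ points are left unlabeled. It predicts with the nearest labeled
cluster.

\begin{thm}
  \label{thm:ecoc}
  Let Assumption~\ref{assm:ecoc} hold and let $p$ have $C$-thick level sets.
  Let $\lambda = \epsilon/(2\vol(K)) \leq \lambda_0$ and
  $r < \min\{g, 4C\sigma_0\}$, and suppose $\{p \geq \lambda\}$ has $N$
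  connected components. With probability at least $1-\delta$, single linkage on
  $n = O\bigl(\frac1\epsilon (3C/r)^d \ln\frac{C}{r\epsilon\delta}\bigr)$
  examples makes at most $N$ queries and has error at most $\epsilon$.
\end{thm}

The conditions involving $\lambda_0$ and $\sigma_0$ are implicit in the original
proof as well.

\begin{proof}
  Put $\sigma = r/(4C)$. The isodiametric inequality gives
  $\vol(K) \leq 2^{-d}v_d$, so a ball of radius $\sigma$ inside
  $\{p \geq \lambda\}$ has mass at least $\frac\epsilon2 (r/(2C))^d$. Balls have
  VC dimension $d+1$ and $d^2 2^d = O(3^d)$, so by Lemma~\ref{lem:vc} all such
  balls meet $S$ with probability $1-\delta/3$. The closed balls of radius
  $r/2 \geq (C+1)\sigma$ around the sample points then cover
  $\{p \geq \lambda\}$. It follows that the sample points in any one component
  lie in a single cluster. Since $P(p < \lambda) \leq \epsilon/2$, a Chernoff
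  bound shows that with probability $1-\delta/3$ at most $3\epsilon n/4$ points
  lie outside these $N$ or fewer clusters. So the learner stops within $N$
  queries.

  To bound the error, fix a partition of $K$ into cells of diameter at most
  $r$. The Voronoi cells of a maximal $r/2$-separated subset will do, and by the
  isodiametric inequality there are $J \leq (1 + 2/r)^d \leq (3/r)^d$ of them.
  Since $r < g$, every point of a labeled cluster gets its true label, and
  $\hat f$ is correct on every cell that contains such a point. The union of the
  other cells has empirical mass at most $3\epsilon/4$. By a Chernoff bound for
  each of the $2^J$ unions of cells, its true mass is at most $\epsilon$, except
  with probability $2^J e^{-\epsilon n/32} \leq \delta/3$.
\end{proof}

The remaining exponential factor cannot be removed, because a component may be
held together by a tube that has very little mass.

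\begin{thm}
  \label{thm:ecoclb}
  Let $\epsilon \leq 1/400$ and $r \leq 1/144$. Suppose a learner makes $3$
  queries and has error at most $\epsilon$ with probability $2/3$ whenever the
  hypotheses of Theorem~\ref{thm:ecoc} hold with $C = 1$ and $N = L = 3$. Then
  $n = \Omega\bigl((72r)^{1-d}/(\epsilon\sqrt d)\bigr)$.
\end{thm}

\begin{proof}
  Place $18$ balls of radius $R = 1/72$ along a line, with centers $4R$ apart,
  and pick $j \in [16]$ uniformly. Balls $1, \dots, j$ belong to class $1$,
  balls $j+1, \dots, 17$ belong to class $2$, and ball $18$ is class $3$.
  Whenever two consecutive balls have the same class, add to that class the
  $r$-neighborhood of the segment between their centers. Give classes $1$ and
  $2$ the constant density under which a ball has mass $3\epsilon$. The mass
  outside the balls is then
  $q \leq 15 \cdot 3\epsilon \cdot 4\sqrt d\,(r/R)^{d-1} \leq 128\epsilon$, and
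  it does not depend on $j$. Spread the remaining mass, which is at least $1/2$,
  uniformly on ball $18$.

  The three classes are connected unions of balls of radius $r$, so the level
  sets are $1$-thick with $\sigma_0 = r$, and $\{p \geq \lambda\} = K$. The gaps
  between classes have width $2R > r$. Placing $d+1$ parallel hyperplanes in
  each gap verifies Assumption~\ref{assm:ecoc} with $\beta = 0$.

  With probability at least $1-nq$ the sample lies in the balls, and it is then
  independent of $j$. Fix such a sample and the learner's random bits. Each
  query has at most two possible answers, so there are at most $8$ possible
  outputs. Two values of $j$ disagree on a ball of mass $3\epsilon$, so each
  output succeeds for at most one of them. Hence $2/3 \leq nq + 8/16$.
\end{proof}

\section{One-Versus-All on the Unit Ball}
\label{sec:ova}

In the rest of the paper we work under the following two assumptions, which are
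those of Theorem~4 of \citet{BDM}.

\begin{assm}
  \label{assm:ova}
  The classes are pairwise disjoint sets
  $K_i = \{x \in B : w_i^\tp x > b_i\}$, where $\norm{w_i} = 1$ and
  $b_i \geq b > 0$.
\end{assm}

\begin{assm}
  \label{assm:density}
  The density vanishes outside $K$ and satisfies
  $0 < \clb \leq p \leq \cub$ on $K$.
\end{assm}

The learner knows $L$, $b$, and $\kappa = \cub/\clb$. A lower bound on $b$ and
an upper bound on $\kappa$ serve equally well. Set
\[
  \Lambda = \Lambda_0 + \ln\frac{\kappa L}{b\epsilon\delta},
\]
where $\Lambda_0$ is a large enough absolute constant. We prove the following
theorem.

\begin{thm}
  \label{thm:main}
  Under Assumptions~\ref{assm:ova} and~\ref{assm:density}, in every dimension
  $d$, there is a learner that draws
  \[
    n = O\Bigl(\kappa\Bigl(\frac L\epsilon + \frac1{b^2}\Bigr)\Lambda^{11}\Bigr)
  \]
  unlabeled examples, queries at most $L$ labels, and has error at most
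  $\epsilon$ with probability at least $1-\delta$.
\end{thm}

This section gives a bound that is polynomial in $d$, and
Section~\ref{sec:high} removes the dependence on $d$.

For a unit vector $w$ and $\theta \in (0,\pi/2)$, the \emph{cap} with pole $w$
and radius $\theta$ is $\bcap(w,\theta) = \{x \in B : w^\tp x \geq \cos\theta\}$.
Its volume is
\[
  V(\theta) = v_{d-1}\int_0^\theta \sin^d t\,dt
  = v_{d-1}\int_0^{\sin\theta} \frac{\rho^d}{\sqrt{1-\rho^2}}\,d\rho .
\]
Rescaling these two integrals shows that for $\theta \leq \theta'$,
\begin{equation}
  \label{eq:capvol}
  (\theta/\theta')^{d+1} \leq V(\theta)/V(\theta')
  \leq (\sin\theta/\sin\theta')^{d+1}.
\end{equation}
Write $b_i = \cos\theta_i$ and $s_i = \sin\theta_i$, so that $K_i$ is
$\bcap(w_i,\theta_i)$ up to a null set. Disjointness of the classes means that
$\angle(w_i,w_j) \geq \theta_i + \theta_j$ for $i \neq j$. In particular,
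\begin{equation}
  \label{eq:cone}
  x \in K \text{ and } \angle(x,w_i) \leq \theta_i
  \quad\Longrightarrow\quad x \in K_i.
\end{equation}

The \emph{shadow} of $A = \bcap(w,\theta)$ is the open cone between the origin
and the flat face of $A$:
\[
  \Sigma(A) = \{x : \norm{x}\cos\theta < w^\tp x < \cos\theta\}.
\]
We call a cap \emph{clean} if its shadow contains no sample point. By
\eqref{eq:cone}, every class is clean. Algorithm~\ref{alg:shadow} lists clean
caps and greedily keeps the smallest ones that cover many new points. In its
first step a cap is represented by $a = w/\cos\theta$, so that its shadow is
$\{x : \norm{x} < a^\tp x < 1\}$.

\begin{myalg}[htb]
  \begin{framed}
    \noindent{\bf Input:} Sample $S$ of size $n$, a family $\mathcal T$ of
    nonempty subsets of $S$, and $k = \epsilon n/(30L)$.
    \begin{enumerate}[noitemsep,nolistsep,leftmargin=*]
    \item For each $T \in \mathcal T$, minimize $\norm{a}$ subject to
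      $a^\tp x \geq 1$ for $x \in T$ and $a^\tp x \leq \norm{x}$ for
      $x \in S \setminus T$. If this is feasible, list the clean cap
      $\{x \in B : a^\tp x \geq 1\}$.
    \item Scan the list by increasing radius. Keep a cap if it contains at least
      $k$ sample points that lie in no cap kept earlier. These points are its
      \emph{cluster}.
    \item Take the (at most) $L$ kept caps with the largest clusters. Label each
      by querying the sample point at the smallest angle to its pole.
    \item Let $\hat f(x)$ be the label of the first labeled cap containing $x$,
      and abstain if there is none.
    \end{enumerate}
  \end{framed}
  \caption{Learning from empty shadows.}
  \label{alg:shadow}
\end{myalg}

The analysis rests on the following inequality, which says that a cap cannot
cut a larger cap without casting a shadow on it.

\begin{lem}
  \label{lem:shadow}
  Let $A = \bcap(w,\theta)$ and $A' = \bcap(w',\theta')$ with
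  $\theta \leq \theta'$, and let $W = \vol(\Sigma(A) \cap A')$. If
  $W < v_d\cos\theta/(20d^2)$, then at least one of the following holds:
  \begin{enumerate}[noitemsep,label=(\roman*)]
  \item $\vol(A \cap A') \leq 100d^4 W$;
  \item $\vol(A \triangle A') \leq 100d^4 W$ and
    $\angle(w,w') \leq \theta'/(8d)$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Write $c = \cos\theta$ and $s = \sin\theta$, define $c'$ and $s'$ likewise,
  and let $\phi = \angle(w,w')$. Note that $c' \leq c$. The claim is trivial if
  $A = A'$ or $\phi \geq \theta + \theta'$, so assume neither holds. Let $F$ and
  $F'$ be the flat faces of $A$ and $A'$, and put $F_+ = F \cap A'$ and
  $F'_+ = F' \cap A$. Let $\ell(x) = w'^\tp x - c'$, and write
  $w' = w\cos\phi + e\sin\phi$ for a unit vector $e \perp w$. The points of $F$
  are $cw + y$ with $y \perp w$ and $\norm{y} \leq s$. With $y_1 = e^\tp y$ we
  have
  \begin{equation}
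    \label{eq:ell}
    \ell(cw+y) = c\cos\phi - c' + y_1\sin\phi,
    \qquad
    M := \max_F \ell = \cos(\theta-\phi) - c' > 0 .
  \end{equation}
  Let $F_0$ be the part of $F$ where $y_1 \geq s/(2d)$. It contains a half-ball
  of radius $(1-\frac1{2d})s$, so $\area(F_0) \geq \area(F)/4$.

  \emph{Step 1: a lower bound on $W$.} If $x \in F_+$ and $\norm{x} < 1$, then
  $\lambda x \in \Sigma(A) \cap A'$ whenever
  $c'/(c'+\ell(x)) \leq \lambda < 1$. The volume element in these coordinates is
  $c\lambda^{d-1}d\lambda\,dx$, so
  \[
    W \geq \frac cd \int_{F_+}
    \Bigl(1 - \Bigl(\frac{c'}{c'+\ell(x)}\Bigr)^d\Bigr)dx
    \geq \frac{c}{d(c+M)}\int_{F_+}\ell(x)\,dx .
  \]
  Shrinking the convex set $F_+$ by a factor $1-t$ towards a maximizer of $\ell$
  gives a subset on which $\ell \geq tM$. The average of $\ell$ on $F_+$ is
  therefore at least $M\int_0^1 (1-t)^{d-1}dt = M/d$, and
  \begin{equation}
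    \label{eq:Wlower}
    W \geq \frac{cM}{d^2(c+M)}\area(F_+).
  \end{equation}

  Suppose that $M > 5dc$. Then $s\sin\phi \geq M - c > 4dc$, and \eqref{eq:ell}
  gives $F_0 \subset F_+$. Also $c < 1/(5d)$, so
  $s^{d-1} \geq (1-c)^{d-1} \geq 4/5$. As $v_{d-1} \geq v_d/2$, we get
  $\area(F_+) \geq v_d/10$. Then \eqref{eq:Wlower} gives $W \geq cv_d/(20d^2)$,
  contrary to the hypothesis. So $M \leq 5dc$, and \eqref{eq:Wlower} implies
  \begin{equation}
    \label{eq:MF}
    M\area(F_+) \leq 6d^3 W .
  \end{equation}

  \emph{Step 2: $\area(F'_+) \leq \area(F_+)$.} If $\phi = 0$ then $F'_+$ is
  empty. Otherwise let $t = (c' - c\cos\phi)/\sin\phi$ and
  $t' = (c - c'\cos\phi)/\sin\phi$. Substituting $y_1 = t + h$ shows that $F_+$
  is congruent to
  \[
    \{(h,z) \in [0,\infty) \times \reals^{d-2} :
    h^2 + 2th + \norm{z}^2 \leq s^2 - t^2\}.
  \]
  The same holds for $F'_+$ with $s'$ and $t'$. The quantity
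  $s^2 - t^2 = 1 - (c^2 + c'^2 - 2cc'\cos\phi)/\sin^2\phi$ is the same for both
  caps, while $t' - t = (c-c')(1+\cos\phi)/\sin\phi \geq 0$. So the set for
  $F'_+$ is contained in the set for $F_+$.

  \emph{Step 3: conclusion (i) holds if $\phi \geq \theta$ or
  $M \geq (1-c')/(8d)$.} Let $M^* = \max_A \ell$. If $\phi \geq \theta$, the
  segment from any point of $A$ to $w'$ meets $F$, and $\ell$ is nondecreasing
  along it, so $M^* = M$. In the other case $M^* \leq 1 - c' \leq 8dM$. Now move
  a point of $A \cap A'$ in the direction $-w'$. Its norm decreases while it is
  in $A'$, so it reaches $F_+ \cup F'_+$ within distance $M^*$. By Step~2 and
  \eqref{eq:MF},
  \[
    \vol(A \cap A') \leq M^*\bigl(\area(F_+) + \area(F'_+)\bigr)
    \leq 16dM\area(F_+) \leq 96d^4 W .
  \]

  \emph{Step 4: otherwise conclusion (ii) holds.} Let $\eta = 1/(8d)$, so that
  now $\phi < \theta$ and $M < \eta(1-c')$. Since $1 - \cos$ is convex on
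  $[0,\pi/2]$,
  \[
    1 - \cos(\theta-\phi) > (1-\eta)(1-\cos\theta')
    \geq 1 - \cos((1-\eta)\theta').
  \]
  Thus $\theta - \phi > (1-\eta)\theta'$. This gives $\phi < \eta\theta$, which
  implies the claimed bound on the angle, and it gives $s \geq (1-\eta)s'$. By
  convexity of the tangent,
  $c\tan(\phi/2) \leq \frac\eta2 c\tan\theta \leq s/(2d)$. By \eqref{eq:ell},
  $\ell(cw+y) \geq (y_1 - c\tan(\phi/2))\sin\phi$, so $F_0 \subset F_+$. Hence
  $\area(F_+) \geq \frac14(1-\eta)^{d-1}\area(F') \geq \area(F')/5$.

  As $w' \in A$, the segment from any point of $A' \setminus A$ to $w'$ meets
  $F$. So $0 \leq \ell \leq M$ on $A' \setminus A$, and
  \[
    \vol(A' \setminus A) \leq M\area(F') \leq 5M\area(F_+) \leq 30d^3 W .
  \]
  Finally, $\vol(A \setminus A') \leq \vol(A' \setminus A)$ because
  $\vol(A) \leq \vol(A')$.
\end{proof}

The lemma says nothing about classes smaller than $A$. This is why the
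algorithm scans by increasing radius: by the time it reaches $A$, it has
covered all but a few points of each smaller class.

\begin{thm}
  \label{thm:shadow}
  Let Assumptions~\ref{assm:ova} and~\ref{assm:density} hold, and let
  $n = O\bigl(\kappa d^5(\frac L\epsilon + \frac1b)
  \ln\frac{d\kappa L}{b\epsilon\delta}\bigr)$. With probability at least
  $1-\delta$, Algorithm~\ref{alg:shadow} has error at most $\epsilon$ for every
  $\mathcal T$ that contains all the nonempty sets $S \cap K_i$.
\end{thm}

\begin{proof}
  Let $\zeta = \epsilon/(300L)$, so that $k = 10\zeta n$. For a cap $A$, let
  $U_A$ be the union of the classes whose radius is at least that of $A$. It
  takes at most $L+1$ values. Membership of $2n$ points in $A$ and in
  $\Sigma(A)$ is decided by $4n$ linear inequalities in $a \in \reals^d$, which
  have at most $(4n+1)^d$ truth patterns. Apply Lemma~\ref{lem:vc}, with failure
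  probability $\delta/2$, to all sets of the forms $K_i$, $A$, $\Sigma(A)$,
  $A \triangle K_i$, and $A \cap U_A$. Then $\Delta = O(d\ln(nL/\delta)/n)$, and
  our choice of $n$ gives
  \[
    \Delta \leq \frac{\zeta}{100\kappa d^4}
    \qquad\text{and}\qquad
    \Delta < \frac{b}{20\kappa d^2}.
  \]
  In particular, a set of one of these forms with mass at most $\zeta$ contains
  at most $3\zeta n$ sample points.

  Say that a cap $A$ with pole $w$ \emph{matches} class $i$ if
  $P(A \triangle K_i) \leq \zeta$ and $\angle(w,w_i) \leq \theta_i/(8d)$. We
  claim that a clean cap $A$ that matches no class has
  $P(A \cap U_A) \leq \zeta$. Let $W_i = \vol(\Sigma(A) \cap K_i)$. Since $A$ is
  clean and $\cub v_d \geq 1$,
  \[
    \sum_i W_i \leq \Delta/\clb \leq \kappa v_d\Delta < bv_d/(20d^2).
  \]
  If $K_i \subset U_A$, the radius of $A$ has cosine at least $b_i \geq b$, so
  Lemma~\ref{lem:shadow} applies to $A$ and $K_i$. Conclusion (ii) would make
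  $A$ match class $i$. So (i) holds for all these classes, and summing gives
  $P(A \cap U_A) \leq 100d^4\cub\Delta/\clb \leq \zeta$.

  Next, suppose a kept cap $A$ with pole $w$ matches class $i$. We show that its
  query, if made, returns $i$. At least $k - 3\zeta n = 7\zeta n$ sample points
  lie in $K_i$, so $P(K_i) \geq 3\zeta$. By \eqref{eq:capvol}, the cap
  $\bcap(w_i, (1-\frac1{4d})\theta_i)$ has at least half the volume of $K_i$.
  Its mass is thus at least $3\zeta/(2\kappa) > \Delta$, so it contains a sample
  point. The queried point is therefore within angle $(1-\frac1{8d})\theta_i$ of
  $w$, hence within angle $\theta_i$ of $w_i$, and it lies in $K_i$ by
  \eqref{eq:cone}. Moreover, no later kept cap matches class $i$, since such a
  cap would have at most $6\zeta n < k$ sample points outside $A$.

  We now count sample points. Call a point of $S \cap K_i$ \emph{left over} if
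  no kept cap of radius at most $\theta_i$ contains it. By \eqref{eq:cone}, the
  vector $w_i/b_i$ is feasible for $T = S \cap K_i$. So the list has a cap of
  radius at most $\theta_i$ that contains $S \cap K_i$. Whether or not that cap
  is kept, fewer than $k$ points of class $i$ are left over.

  Every point that is in no cluster is left over. If a kept cap $A$ matches no
  class, its cluster has at most $3\zeta n \leq k/2$ points in $U_A$, and the
  rest of its points are left over. Hence at most $2Lk$ points lie outside the
  clusters of matching caps. There are at most $L$ of these clusters, so at most
  $2Lk$ points lie outside the $L$ largest clusters. Thus all but $4Lk$ points
  are in the cluster of a cap that both matches a class and is labeled. On each
  such cluster $\hat f$ makes at most $3\zeta n$ mistakes. The empirical error
  is therefore at most $43L\zeta \leq \epsilon/6$.

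  Finally, ordered lists of at most $L$ labeled caps induce at most
  $(L(4n+1)^d + 1)^L$ labelings of $2n$ points. Apply Lemma~\ref{lem:vc} to
  their error sets, with failure probability $\delta/2$. The error of $\hat f$
  is at most $\epsilon/3 + O(Ld\ln(nL/\delta)/n) \leq \epsilon$.
\end{proof}

We can always take $\mathcal T$ to consist of all nonempty subsets of $S$. The
next lemma, proved in Appendix~\ref{apdx:list}, provides a much smaller family.

\begin{lem}
  \label{lem:list}
  In time $O(1/b)^d \cdot \operatorname{poly}(n,d,\kappa,L,1/\delta)$ one can
  compute from $S$ a family $\mathcal T$ that, with probability at least
  $1-\delta$, contains every nonempty set $S \cap K_i$.
\end{lem}

\section{One-Versus-All in High Dimensions}
\label{sec:high}

Two classes may touch, but in high dimensions almost none of their mass is near
the point of contact. Let $z_i = b_i w_i$ be the center of the flat face of
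$K_i$. The following lemma is proved in Appendix~\ref{apdx:conc}.

\begin{lem}
  \label{lem:conc}
  Let $X$ be uniform on $K_i$ and let $\xi = X - z_i$. Then
  $\norm{\xi} \leq s_i$. For every unit vector $u$ and every $t > 0$, each of
  the events $|u^\tp\xi| > ts_i$ and $\norm{\xi} < (1-t)s_i$ has probability at
  most $2e^{-t^2d/16}$. If $X$ is instead drawn from $P$ conditioned on $K_i$,
  the same holds with an extra factor of $\kappa$.
\end{lem}

Fix $t \in (0,1/20]$, and let $s = \max_i s_i$ and $c = \min_i b_i$, so that
$s^2 + c^2 = 1$. Call class $i$ \emph{major} if $s_i \geq (1-t)s$. The largest
class has volume at most $1/\clb$, so by \eqref{eq:capvol} the classes that are
not major have total mass at most $\kappa Le^{-td}$. Nearly all the data thus
comes from classes of nearly the same radius, which lets us cluster with a
single distance threshold.

\begin{lem}
  \label{lem:dist}
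  Let $x$ and $x'$ be independent draws from $P$. Except with probability
  $q = (2L+10)\kappa e^{-t^2d/16}$, both lie in major classes and:
  \begin{enumerate}[noitemsep]
  \item $\norm{x-x'}^2 \geq (2-11t)s^2$;
  \item $\norm{x-x'}^2 \leq (2+2t)s^2$ if their classes are the same;
  \item $\norm{x-x'}^2 \geq (2+50t)s^2$ if their classes differ and
    $t \leq c^2/20$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Condition on $x \in K_i$ and $x' \in K_j$ for major $i$ and $j$. Write
  $x = z_i + \xi$, $x' = z_j + \xi'$, and $D = \norm{z_i - z_j}$. We apply
  Lemma~\ref{lem:conc} five times. Except with probability
  $10\kappa e^{-t^2d/16}$, both $\xi$ and $\xi'$ have squared norm in
  $[(1-4t)s^2, s^2]$, both have inner product at most $tsD$ in absolute value
  with $z_i - z_j$, and $|\xi^\tp\xi'| \leq ts^2$. If $i = j$ this gives the
  second claim. In all cases it gives
  \[
    \norm{x-x'}^2 \geq D(D-4ts) + (2-10t)s^2 .
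  \]
  The first claim follows from $D(D-4ts) \geq -4t^2s^2$. If $i \neq j$, then
  \[
    D^2 \geq b_i^2 + b_j^2 - 2b_ib_j\cos(\theta_i+\theta_j)
    = (s_ib_j + s_jb_i)^2,
  \]
  so $D \geq 1.9cs$. When $t \leq c^2/20$ we get
  $D(D-4ts) \geq 3c^2s^2 \geq 60ts^2$, which proves the third claim.
\end{proof}

\begin{myalg}[htb]
  \begin{framed}
    \noindent{\bf Input:} Sample $S$ of size
    $n = \lceil 2(L + \ln(4/\delta))/\epsilon \rceil$, parameter $t$.
    \begin{enumerate}[noitemsep,nolistsep,leftmargin=*]
    \item Let $m$ be the smallest squared distance between two sample points.
    \item Link all pairs at squared distance at most $(1+10t)m$.
    \item Query one point in each of the (at most) $L$ largest components.
    \item Let $\hat f(x)$ be the label of the queried point nearest to $x$.
    \end{enumerate}
  \end{framed}
  \caption{Learning from distances.}
  \label{alg:dist}
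\end{myalg}

\begin{lem}
  \label{lem:linkage}
  There is an absolute constant $C_0$ such that, if $t \leq c^2/20$ and
  $d \geq C_0\Lambda/t^2$, then Algorithm~\ref{alg:dist} has error at most
  $\epsilon$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
  Call a pair of points \emph{typical} if it satisfies the conclusions of
  Lemma~\ref{lem:dist}. The bound on $d$ gives $q \leq \epsilon\delta/(8n^2)$,
  so with probability $1-\delta/4$ all pairs in $S$ are typical. Since $n > L$,
  two sample points share a class, and
  \begin{equation}
    \label{eq:m}
    (2-11t)s^2 \leq m \leq (2+2t)s^2 .
  \end{equation}
  Therefore $(2+2t)s^2 \leq (1+10t)m < (2+50t)s^2$, and the components are
  exactly the nonempty sets $S \cap K_i$.

  A test point is then classified correctly if its class meets $S$ and it forms
  a typical pair with every sample point. By a union bound over sets of classes,
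  the classes that miss $S$ have total mass at most $\epsilon/2$, except with
  probability $2^Le^{-\epsilon n/2} \leq \delta/4$. By Markov's inequality, the
  test points that form an atypical pair with some sample point have mass at
  most $4nq/\delta \leq \epsilon/2$, except with probability $\delta/4$.
\end{proof}

From now on we take $t = 10^{-3}$ in the definition of a major class. The case
that remains is the one in which the major classes are close to half-balls.
Algorithm~\ref{alg:slab} handles it by searching for an empty slab that is as
far from the origin as possible. An arbitrary empty slab would locate a class
only roughly. Maximizing its distance from the origin pins down its direction
so well that the error becomes negligible. This is what keeps $1/b^2$ from
being multiplied by $1/\epsilon$.

\begin{myalg}[htb]
  \begin{framed}
    \noindent{\bf Input:} Independent samples $S$ of size
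    $n = \lceil \kappa\Lambda^5/b^2 \rceil$ and $S'$ of size
    $\lceil 4\Lambda/\epsilon \rceil$, and $\tau = b/\Lambda$.
    \begin{enumerate}[noitemsep,nolistsep,leftmargin=*]
    \item If $d \leq b^{-2}$, let $\mathcal U \subset B$ be a fixed $\tau$-net of
      $B$ of size at most $(3/\tau)^d$. Otherwise, let $\mathcal U$ consist of
      the vectors reachable from $0$ in at most $\tau^{-2}$ steps, where a step
      adds $\pm\tau x$ for some $x \in S$ and then projects onto $B$.
    \item A \emph{candidate} is a pair $(u,\gamma)$ with $u \in \mathcal U$ and
      $\gamma \in [b/2,1]$ a multiple of $\tau$. It is \emph{valid} if its slab
      $\{\gamma/2 < u^\tp x < \gamma\}$ misses $S$. Its \emph{weight} is
      $\hat P(u^\tp x \geq \gamma)$.
    \item Set $\omega = 0.3$ if some valid candidate has weight in $[0.4,0.6]$,
      and $\omega = 0.4$ otherwise. Among the valid candidates of weight at
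      least $\omega$, select one with the largest $\gamma$.
    \item Label each side of the hyperplane $u^\tp x = \gamma/2$ by querying a
      point of $S'$ on that side. Abstain on a side that has no such point.
    \end{enumerate}
  \end{framed}
  \caption{Learning from the farthest empty slab.}
  \label{alg:slab}
\end{myalg}

The second definition of $\mathcal U$ is the familiar use of perceptron updates
for sample compression \citep{Novikoff, LW86}. We also need an isoperimetric
inequality of \citet[Proposition~4.1]{Bobkov}. If a real random variable has a
log-concave density $f$, distribution function $\Phi$, and variance $\sigma^2$,
then almost everywhere
\begin{equation}
  \label{eq:bobkov}
  f \geq \min\{\Phi, 1-\Phi\}/(\sqrt3\,\sigma).
\end{equation}

\begin{lem}
  \label{lem:slab}
  If $d \geq \Lambda^2$ and every major class has $b_i \leq 1/4$, then
  Algorithm~\ref{alg:slab} has error at most $\epsilon$ with probability at
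  least $1-\delta$.
\end{lem}

\begin{proof}
  Major classes have radius greater than $\pi/3$, and three unit vectors cannot
  have pairwise angles greater than $2\pi/3$. So there are at most two major
  classes. Call a probability \emph{negligible} if it is
  $e^{-\Omega(\Lambda^2)}$. The sample sizes, $\kappa$, $L$, $1/\epsilon$, and
  $1/\delta$ are all $e^{O(\Lambda)}$, so multiplying by them keeps a
  probability negligible. In particular, we may assume that both samples lie in
  the major classes. Let $\psi = \min\{1, b\sqrt d\}$. The implied constants
  below do not depend on $\Lambda_0$.

  \emph{Step 1: uniform convergence.} For either definition of $\mathcal U$,
  there are $\exp(O(\psi^2\Lambda^3/b^2))$ ways to specify a candidate, by a net
  point or a sequence of sample indices and signs, together with $\gamma$. Each
  specification depends on at most $\tau^{-2} \leq n/\Lambda^3$ sample points
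  and is independent of the others. We take a union bound and use Hoeffding's
  inequality. With probability $1-\delta/4$, the slab of every valid candidate
  has mass $O(\psi^2/(\kappa\Lambda^2))$, every weight is within $0.01$ of
  $P(u^\tp x \geq \gamma)$, and $|\hat P(K_i) - P(K_i)| \leq 0.01$ for major $i$.

  \emph{Step 2: each major class $i$ has a valid candidate of weight
  $\hat P(K_i)$ with $\gamma \geq b_i - 2\tau$.} Suppose there is a second major
  class $j$, and write $w_i = (w_i^\tp w_j)w_j + v$. Then
  $w_i^\tp w_j \leq \cos(\theta_i+\theta_j) \leq -7/8$ and
  $\norm{v} \leq \sin(\theta_i+\theta_j) \leq b_i + b_j$. Since $v \perp z_j$,
  Lemma~\ref{lem:conc} shows that, except with negligible probability, a draw
  $x$ from class $j$ satisfies
  \begin{equation}
    \label{eq:other}
    w_i^\tp x \leq -\tfrac78 b_j + \tfrac1{10}(b_i+b_j)
    \leq \tfrac1{10}b_i - \tfrac34 b_j .
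  \end{equation}
  We may assume this for all of $S \cap K_j$.

  Some $u \in \mathcal U$ has $|(u-w_i)^\tp x| \leq \tau$ for all $x \in S$.
  This is clear for the net. In the other case, start from $u = 0$. While some
  $x$ violates the inequality, a step along $x$ with the right sign decreases
  $\norm{u-w_i}^2$ by at least $\tau^2$, so we stop within $\tau^{-2}$ steps.
  Let $\gamma$ be the largest multiple of $\tau$ that is at most $b_i - \tau$.
  Then $u^\tp x \geq \gamma$ on $S \cap K_i$, and
  $u^\tp x \leq b_i/10 + \tau \leq \gamma/2$ on the rest of $S$.

  \emph{Step 3: valid candidates barely cut the classes.} Let $(u,\gamma)$ be
  valid with $u \neq 0$, and let $X$ be uniform on a major class $K_i$. The
  variable $u^\tp X$ is log-concave because $K_i$ is convex, and its variance is
  $O(1/d)$ by Lemma~\ref{lem:conc}. Integrating \eqref{eq:bobkov} over
  $(\gamma/2,\gamma)$ gives
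  \[
    \Phi(\gamma) - \Phi(\gamma/2)
    \geq \Omega(b\sqrt d)\min\{\Phi(\gamma/2), 1-\Phi(\gamma)\}.
  \]
  Hence $\min\{\Phi(\gamma), 1-\Phi(\gamma)\}
  = O((\Phi(\gamma) - \Phi(\gamma/2))/\psi)$. By Step~1, the slab meets $K_i$ in
  volume $O(\psi^2/(\cub\Lambda^2))$. So the hyperplane $u^\tp x = \gamma$ cuts
  $K_i$ into two parts, the smaller of which has
  \begin{equation}
    \label{eq:smallpart}
    \text{volume } O\bigl(\psi/(\cub\Lambda^2)\bigr)
    \quad\text{and mass } O(1/\Lambda^2).
  \end{equation}
  Say that the candidate \emph{captures} $i$ if the smaller part is the one with
  $u^\tp x < \gamma$. The weight of a valid candidate is then within $0.02$ of
  the total mass of the classes it captures.

  \emph{Step 4: the selected candidate captures a class $i$ with
  $P(K_i) \geq 1/3$ and $\gamma \geq b_i - 2\tau$.} If $\omega = 0.3$, some
  valid candidate captures a mass in $[0.38,0.62]$. So there are two major
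  classes, each of mass at least $0.37$. Both candidates from Step~2 are then
  eligible for selection, and the selected candidate captures at least one of
  the two classes. If $\omega = 0.4$, let $i$ be the heaviest major class. Its
  mass is at least $0.49$, so its candidate is eligible. The selected candidate
  has weight above $0.6$, so it captures a mass above $1/2$ and must capture
  $i$.

  \emph{Step 5: the selected $u$ is close to $w_i$.} Write $u = u_1w_i + u_2e$,
  where $e \perp w_i$ is a unit vector and $u_2 \geq 0$. Let $X$ be uniform on
  $K_i$. Since $\cub\vol(K_i) \geq 1/3$, the bound \eqref{eq:smallpart} gives
  $\Pr(u^\tp X < \gamma) = O(\psi/\Lambda^2)$.

  The height $H = w_i^\tp X - b_i$ has a nonincreasing density on $[0,\infty)$,
  and $\Pr(H \leq 5/\sqrt d) \geq 1/2$ by Lemma~\ref{lem:conc}. Therefore
  $\Pr(H \leq \tau) \geq \psi/(10\Lambda)$. Given any height $H \leq \tau$, the
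  point $X$ is uniform on a $(d-1)$-dimensional ball of radius at least $1/2$.
  By \eqref{eq:ball}, it then has $e^\tp X \leq -1/(4\sqrt d)$ with probability
  at least $1/4$. As $\Lambda_0$ is large,
  $\psi/(40\Lambda) > \Pr(u^\tp X < \gamma)$. So some point of $K_i$ satisfies
  both of these conditions and also $u^\tp x \geq \gamma$. This forces $u_1 > 0$
  and
  \[
    u_1(b_i + \tau) - \frac{u_2}{4\sqrt d} \geq \gamma \geq b_i - 2\tau .
  \]
  Using $u_1^2 + u_2^2 \leq 1$, we obtain $\gamma \leq b_i + \tau$,
  $u_1 \geq 1 - 3/\Lambda$, and $u_2 \leq \min\{1/2, 12\tau\sqrt d\}$.

  \emph{Step 6: the error.} Let $x$ be a fresh draw from a major class $j$.
  Since $u_2 \leq 12b\sqrt d/\Lambda$, Lemma~\ref{lem:conc} gives
  $u_2|e^\tp(x - z_j)| \leq b/10$ except with negligible probability. If
  $j = i$, then $u^\tp x \geq u_1b_i - b/10 > \gamma/2$. If $j \neq i$, then
  \eqref{eq:other} gives
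  \[
    u^\tp x \leq u_1\bigl(\tfrac1{10}b_i - \tfrac34 b_j\bigr) + u_2b_j
    + \tfrac1{10}b \leq \tfrac15 b_i < \gamma/2 .
  \]
  So up to negligible mass, $K_i$ is on one side of $u^\tp x = \gamma/2$ and the
  other major class, if any, is on the other. With probability $1-\delta/4$,
  every point of $S'$ is on the side of its class, and $S'$ meets every major
  class of mass at least $\epsilon/2$. At most one major class is lighter than
  that, so the error is at most $\epsilon$.
\end{proof}

We can now combine the three algorithms.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $d < \Lambda^2$, run Algorithm~\ref{alg:shadow} with all nonempty subsets
  of $S$. By Theorem~\ref{thm:shadow}, it needs
  $O(\kappa(L/\epsilon + 1/b)\Lambda^{11})$ examples.

  If $d \geq \Lambda^2$, compute $m$ as in Algorithm~\ref{alg:dist}, with
  $t = 10^{-3}$. The bounds \eqref{eq:m} use only the first two claims of
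  Lemma~\ref{lem:dist}, so they hold with probability $1-\delta$ for any value
  of $c$. If $m \leq 1.9$, they give $s^2 < 0.96$ and hence $c^2 \geq 20t$. In
  this case we finish Algorithm~\ref{alg:dist}, and Lemma~\ref{lem:linkage}
  applies because $\Lambda^2 \geq C_0\Lambda/t^2$. If $m > 1.9$, they give
  $s^2 > 0.949$, so every major class has $s_i^2 > 15/16$. In this case we run
  Algorithm~\ref{alg:slab}, which makes at most $2 \leq L$ queries, and
  Lemma~\ref{lem:slab} applies. The total failure probability is at most
  $3\delta$, and rescaling $\delta$ completes the proof.
\end{proof}

This learner searches exhaustively in two places. Switching between the
algorithms at a different dimension avoids both searches. In the running time,
we count arithmetic on reals at unit cost and treat convex quadratic
programming as a polynomial-time step.

\begin{thm}
  \label{thm:poly}
  Fix $b > 0$. Under Assumptions~\ref{assm:ova} and~\ref{assm:density}, there is
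  a learner that draws $O(\kappa L\Lambda^6/\epsilon)$ unlabeled examples,
  queries at most $L$ labels, runs in time polynomial in $d$, $\kappa$, $L$,
  $1/\epsilon$, and $1/\delta$, and has error at most $\epsilon$ with
  probability at least $1-\delta$. The implied constant and the degree of the
  polynomial depend on $b$.
\end{thm}

\begin{proof}
  Let $t = b^2/20$. If $d \geq C_0\Lambda/t^2$, use Algorithm~\ref{alg:dist} and
  Lemma~\ref{lem:linkage}. Otherwise $d = O(\Lambda)$, and we use
  Algorithm~\ref{alg:shadow} with the family from Lemma~\ref{lem:list}, giving
  each failure probability $\delta/2$. Theorem~\ref{thm:shadow} gives the sample
  size, and $O(1/b)^d = e^{O(\Lambda)}$ is polynomial in
  $\kappa L/(\epsilon\delta)$.
\end{proof}

\section{Lower Bounds for One-Versus-All}

Both lower bounds hide the information about the class boundaries in a region
of low density. They then count the outputs that $L$ queries can produce, a
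standard argument in active learning \citep{KMT93}.

\begin{thm}
  \label{thm:lb}
  There is an absolute constant $\epsilon_0 > 0$ such that the following holds
  for all $L \geq 3$, $\kappa \geq 1$, $b \in (0,1)$, and
  $\epsilon \leq \epsilon_0$. Suppose that in every dimension some learner uses
  $n$ examples and $L$ queries, and has error at most $\epsilon$ with
  probability $2/3$ whenever Assumptions~\ref{assm:ova}
  and~\ref{assm:density} hold. Then
  \[
    n = \Omega\Bigl(\frac{\kappa L}{\epsilon}
    + \frac{\min\{\kappa, 1/\epsilon\}}{b^2\ln(1/\epsilon)}\Bigr).
  \]
  The first term is needed already for $d = 2$.
\end{thm}

\begin{proof}
  \emph{The first term.} Let $d = 2$ and $G = \lfloor (L-1)/2 \rfloor$, so that
  $L \leq 4G$. Let $M = 2^{16}$ and $\epsilon' = 16(M+1)\epsilon \leq 1/2$. Take
  $G$ disjoint arcs of the unit circle of the same small length, and divide each
  into $M+1$ equal sub-arcs. Call the caps cut off by the sub-arcs \emph{blobs}.
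  The blobs of one arc form a \emph{group}, whose total area we denote by $a_0$.
  Draw $\sigma \in [M]^G$ uniformly. In the $j$th arc, the chord spanning the
  first $\sigma_j$ sub-arcs cuts off class $2j-1$, and the chord spanning the
  rest cuts off class $2j$. A short arc of length $l$ cuts off area
  $\Theta(l^3)$. So these two classes have total area between $a_0$ and
  $C_1a_0$, for an absolute constant $C_1$. Class $2G+1$ is a further cap, of
  area $(1-\epsilon')Ga_0/\epsilon'$. If the arcs are short enough, all these
  caps fit disjointly and have offset at least $b$.

  Suppose first that $\kappa \geq 2C_1$, and let $\rho = C_1/\kappa \leq 1/2$.
  With probability $1-\epsilon'$, an example is uniform on class $2G+1$.
  Otherwise we pick $j \in [G]$ uniformly. With probability $1-\rho$ the example
  is then uniform on the blobs of group $j$. With probability $\rho$ it is
  uniform on $K_{2j-1} \cup K_{2j}$, and we call it \emph{informative}. The
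  density lies between $\epsilon'\rho/(C_1Ga_0)$ and $\epsilon'/(Ga_0)$, so
  Assumption~\ref{assm:density} holds.

  Suppose $n \leq G/(40\epsilon'\rho)$. With probability at least $0.9$, at most
  $G/4$ groups receive an informative example. Condition on the sample, on which
  examples are informative, on $\sigma_j$ for the groups that contain them, and
  on the learner's random bits. The remaining $3G/4$ or more coordinates of
  $\sigma$ are still independent and uniform. Each query has at most two
  possible answers, so there are at most $2^{4G}$ possible outputs.

  Say that an output \emph{fits} group $j$ if it is correct on more than half
  the area of every blob in that group. A given output does so for at most one
  value of $\sigma_j$. A group that is not fitted contributes at least
  $\epsilon'/(4G(M+1)) = 4\epsilon/G$ to the error. A successful output must
  therefore fit at least $G/2$ of the remaining groups. The probability that
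  some possible output does this is at most $2^{4G}2^GM^{-G/2} \leq 1/8$. So the
  learner succeeds with probability at most $0.1 + 1/8$, a contradiction. Hence
  $n > G/(40\epsilon'\rho) = \Omega(\kappa L/\epsilon)$.

  If $\kappa < 2C_1$, split each arc at its midpoint instead, and let a fair
  coin decide which half cuts off class $2j-1$. Use the uniform density, and
  resize class $2G+1$ so that its mass is $1-\epsilon'$. If
  $n \leq G/(40\epsilon')$, then with probability $0.9$ the pairs of classes
  that contain no sample point have total mass at least
  $3\epsilon'/4 > 2\epsilon$. Flipping all of their coins changes nothing that
  the learner sees, and it fails for at least one of the two outcomes. So it
  succeeds with probability at most $0.55$. Hence
  $n = \Omega(L/\epsilon) = \Omega(\kappa L/\epsilon)$.

  \emph{The second term.} Set
  \[
    \alpha = \frac{1}{\sqrt{32\ln(1/\epsilon)}}, \qquad
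    d = \Bigl\lfloor \Bigl(\frac{\alpha}{20b}\Bigr)^2 \Bigr\rfloor, \qquad
    \kappa' = \min\Bigl\{\kappa, \frac{\alpha}{100\epsilon}\Bigr\} \geq 1 .
  \]
  If $d = O(L)$, the second term is $O(\kappa L)$ and is dominated by the first.
  So we may assume that $d$ exceeds a large constant times $L$. Let $\mu$ be the
  uniform distribution on $B$, and let
  $E = \{x \in B : |x_1| \geq 1/(2\sqrt d)\}$. By \eqref{eq:ball},
  $\mu(E) \geq 1/2$. Let $Q$ have density proportional to $\kappa'$ on $E$ and
  to $1$ on $B \setminus E$. Then $dQ/d\mu$ is at most $2$ on $E$, at most
  $2/\kappa'$ off $E$, and at least $1/\kappa'$ throughout $B$.

  Choose a set $\mathcal V$ of $e^{\Omega(d)}$ unit vectors orthogonal to the
  first basis vector $e_1$, at pairwise distance at least $1$. For
  $v \in \mathcal V$ let $w = \sqrt{1-\alpha^2}\,e_1 + \alpha v$. Problem $v$
  has the two classes $\{x \in B : \pm w^\tp x > b\}$. Its distribution $P_v$ is
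  $Q$ conditioned on avoiding the slab $Z_v = \{|w^\tp x| \leq b\}$. We have
  $\mu(Z_v) \leq b\sqrt d \leq \alpha/20$. Every $x \in E \cap Z_v$ has
  $|v^\tp x| \geq 1/(4\alpha\sqrt d)$, so
  $\mu(E \cap Z_v) \leq e^{-1/(32\alpha^2)} = \epsilon$. It follows that
  \[
    Q(Z_v) \leq 2\epsilon + \frac{\alpha}{10\kappa'}
    \leq \frac{\alpha}{\kappa'} \leq \frac12,
    \qquad\text{and so}\qquad
    P_v^n \leq e^{2n\alpha/\kappa'}Q^n .
  \]

  For $v \neq v'$, the normals $w$ and $w'$ make an angle of at least $\alpha$.
  The two problems therefore assign opposite labels on a set of $\mu$-measure at
  least $\alpha/\pi - \alpha/10 \geq \alpha/5$. The $Q$-measure of this set is
  at least $\alpha/(5\kappa') \geq 20\epsilon$, and $P_v$ and $P_{v'}$ both
  dominate $Q$ on it. So no classifier has error at most $\epsilon$ for both
  problems. For a fixed sample and fixed random bits the learner has at most
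  $2^L$ possible outputs, and hence succeeds for at most $2^L$ values of $v$.
  Summing the success probabilities over $v$ gives
  $\frac23|\mathcal V| \leq e^{2n\alpha/\kappa'}2^L$. Thus
  $n = \Omega(\kappa' d/\alpha) = \Omega(\kappa'\alpha/b^2)$. The claim follows
  from $\kappa' \geq \alpha\min\{\kappa, 1/\epsilon\}/100$.
\end{proof}

\section{Extensions to the Agnostic Setting}

Now suppose that the observed label $y$ differs from $f^*(x)$ with probability
at most $\eta$, where $f^*$ and the marginal $P$ satisfy
Assumptions~\ref{assm:ova} and~\ref{assm:density}. Before making any query,
each of our one-vs-all learners determines at most $L$ disjoint cells. Its
output is constant on each cell and abstains elsewhere. We can therefore use
the majority vote device of \citet{BDM}, whose corresponding result assumes
that every class has mass at least $19\eta$.

\begin{thm}
  \label{thm:agnostic}
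  If $P(K_i) \geq 7\eta$ for all $i \in [L]$, then Theorems~\ref{thm:main}
  and~\ref{thm:poly} hold in the agnostic setting with $O(L\ln(L/\delta))$
  queries and error at most $\eta + \epsilon$.
\end{thm}

\begin{proof}
  Let $\hat f$ be the classifier the learner would output if the labels were
  given by $f^*$, and assume $P(\hat f \neq f^*) \leq \epsilon$. Call a cell
  \emph{reliable} if, conditioned on $x$ lying in it, $y = \hat f(x)$ with
  probability at least $2/3$. If $\eta \leq \epsilon$, the unreliable cells have
  total mass at most $3(\eta+\epsilon) \leq 6\epsilon$. If $\eta > \epsilon$,
  then $\hat f$ takes each of the $L$ labels on a set of mass at least $6\eta$.
  Each of these sets must be a single cell, so all cells are reliable.

  Draw $O(\frac L\epsilon\ln\frac L\delta)$ fresh examples. With probability
  $1-\delta$, every cell of mass at least $\epsilon/L$ receives at least
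  $\lceil 18\ln(L/\delta) \rceil$ of them. Query up to that many in each cell,
  and give the cell the most frequent label. By Hoeffding's inequality, with
  probability $1-\delta$ this agrees with $\hat f$ on every reliable cell of
  mass at least $\epsilon/L$. The error is then at most $\eta + 8\epsilon$, and
  we rescale $\epsilon$ and $\delta$.
\end{proof}

\section{Conclusion and Discussion}

The two settings considered here behave very differently. With an error
correcting code, learning from one label per high-density component takes
exponentially many unlabeled examples. With a one-vs-all code, learning from
one label per class takes $\tilde\Theta(\kappa(L/\epsilon + 1/b^2))$ examples in
the worst case over all dimensions, provided $L \geq 3$ and
$\epsilon \leq \min\{\epsilon_0, 1/\kappa\}$.

Several questions remain. Our bounds need not match when $L = 2$ or
$\kappa > 1/\epsilon$, and we have not optimized the logarithmic factors. The
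degree of the polynomial in Theorem~\ref{thm:poly} grows as $b \to 0$, and we do
not know whether the running time can be polynomial in $1/b$ as well. We have
also not treated the third setting of \citet{BDM}, their boundary features
condition.

\begin{thebibliography}{99}

\bibitem[Allwein et~al.(2000)]{Allwein}
E.~Allwein, R.~Schapire, and Y.~Singer.
Reducing multiclass to binary: A unifying approach for margin classifiers.
\emph{Journal of Machine Learning Research}, 1, 2000.

\bibitem[Arora and Kannan(2005)]{AK05}
S.~Arora and R.~Kannan.
Learning mixtures of separated nonspherical Gaussians.
\emph{Annals of Applied Probability}, 15, 2005.

\bibitem[Balcan and Blum(2010)]{BB10}
M.-F. Balcan and A.~Blum.
A discriminative model for semi-supervised learning.
\emph{Journal of the ACM}, 57, 2010.

\bibitem[Balcan et~al.(2017)]{BDM}
M.-F. Balcan, T.~Dick, and Y.~Mansour.
Label efficient learning by exploiting multi-class output codes.
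In \emph{AAAI}, 2017. arXiv:1511.03225.

\bibitem[Ben-David et~al.(2009)]{BenDavid}
S.~Ben-David, T.~Lu, D.~P\'al, and M.~Sot\'akov\'a.
Learning low density separators. In \emph{AISTATS}, 2009.

\bibitem[Bobkov(1999)]{Bobkov}
S.~G. Bobkov.
Isoperimetric and analytic inequalities for log-concave probability measures.
\emph{Annals of Probability}, 27, 1999.

\bibitem[Boucheron et~al.(2005)]{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: A survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9, 2005.

\bibitem[Bressan et~al.(2021)]{Bressan}
M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice.
On margin-based cluster recovery with oracle queries. arXiv:2106.04913, 2021.

\bibitem[Cao and Vempala(2023)]{CV23}
X.~Cao and S.~Vempala.
Contrastive moments: Unsupervised halfspace learning in polynomial time.
arXiv:2311.01435, 2023.

\bibitem[Chaudhuri and Dasgupta(2010)]{CD10}
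K.~Chaudhuri and S.~Dasgupta.
Rates of convergence for the cluster tree. In \emph{NIPS}, 2010.

\bibitem[Daniely et~al.(2012)]{Daniely}
A.~Daniely, S.~Sabato, and S.~Shalev-Shwartz.
Multiclass learning approaches: A theoretical comparison with implications.
In \emph{NIPS}, 2012.

\bibitem[Dietterich and Bakiri(1995)]{DB95}
T.~Dietterich and G.~Bakiri.
Solving multiclass learning problems via error-correcting output codes.
\emph{Journal of Artificial Intelligence Research}, 2, 1995.

\bibitem[Kulkarni et~al.(1993)]{KMT93}
S.~Kulkarni, S.~Mitter, and J.~Tsitsiklis.
Active learning using arbitrary binary valued queries.
\emph{Machine Learning}, 11, 1993.

\bibitem[Lee et~al.(2026)]{LMZ}
J.~H. Lee, A.~Mehrotra, and M.~Zampetakis.
Smoothed analysis of learning from positive samples.
In \emph{STOC}, 2026. arXiv:2504.10428.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~Warmuth.
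Relating data compression and learnability. Manuscript, 1986.

\bibitem[Novikoff(1962)]{Novikoff}
A.~Novikoff. On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Rigollet(2007)]{Rigollet}
P.~Rigollet.
Generalization error bounds in semi-supervised classification under the cluster
assumption. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Sharma(2026)]{Sharma}
D.~Sharma. When can unlabeled data pools replace membership queries?
arXiv:2610.41001, 2026.

\bibitem[Singh et~al.(2008)]{Singh}
A.~Singh, R.~Nowak, and X.~Zhu.
Unlabeled data: Now it helps, now it doesn't. In \emph{NIPS}, 2008.

\bibitem[Steinwart(2015)]{Steinwart}
I.~Steinwart. Fully adaptive density-based clustering.
\emph{Annals of Statistics}, 43, 2015.

\end{thebibliography}

\appendix

\section{Appendix for One-Versus-All on the Unit Ball}
\label{apdx:list}

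The proof of Lemma~\ref{lem:list} shows that each class is separated from the
rest of the sample by a margin whose $d$th power is $\Omega(b)^d$ divided by a
polynomial. A grid at that resolution is small enough to enumerate.

\begin{proof}[Proof of Lemma~\ref{lem:list}]
  Let $\eta = (\delta/(2\kappa nL^2))^{2/d}$, $\nu = \eta b/8$, and
  $t = \delta/(2\kappa dn)$. For each class put $g_i(x) = 1 - w_i^\tp x$ and
  $h_i = 1 - b_i \leq s_i^2$, so that $g_i < h_i$ on $K_i$. We claim that with
  probability $1-\delta$, for all $i$,
  \begin{equation}
    \label{eq:margin}
    g_i(x) \geq (1+4\nu)h_i \ \text{ on } S \setminus K_i,
    \qquad
    th_i \leq 1 - \norm{x} \leq h_i \ \text{ on } S \cap K_i .
  \end{equation}

  For the first statement, fix $j \neq i$. Let
  $\sigma = s_jb_i + s_ib_j \geq s_jb$ and $v = (s_jw_i + s_iw_j)/\sigma$. We
  have $\norm{v} \leq 1$, since
  \[
    \norm{s_jw_i + s_iw_j}^2
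    \leq s_i^2 + s_j^2 + 2s_is_j\cos(\theta_i+\theta_j) = \sigma^2 .
  \]
  If $x \in K_j$ and $g_i(x) < (1+4\nu)h_i$, then
  $v^\tp x > 1 - 4\nu h_is_j/\sigma \geq 1 - \eta s_i^2/2$. All such points lie
  in a cap whose radius has sine at most $\sqrt\eta\,s_i$. By
  \eqref{eq:capvol}, their mass is at most
  $\cub\eta^{d/2}\vol(K_i) \leq \kappa\eta^{d/2}$. A union bound over $i$, $j$,
  and the sample gives failure probability at most $\delta/2$.

  In the second statement, the upper bound holds because $\norm{x} \geq b_i$ on
  $K_i$. Shrinking $K_i$ by a factor $1-t$ towards $b_iw_i$ gives a subset on
  which $\norm{x} \leq 1 - th_i$. So the lower bound fails on at most a $dt$
  fraction of the volume of $K_i$. It fails for some sample point with
  probability at most $n\kappa dt = \delta/2$. This proves the claim.

  We construct $\mathcal T$ as follows. For each $x \in S$ and each integer
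  $0 \leq j \leq 1 + \log_2(1/t)$, let $r = 2^j\sqrt{2(1-\norm{x})}$. Enumerate
  the points $u$ within distance $2r$ of $x$ in a cubic grid of spacing
  $\nu r/(2\sqrt d)$. For each $u$, sort $S$ by decreasing inner product with
  $u$, and add all $n$ initial segments to $\mathcal T$. By a volume argument,
  each grid contributes $O(1/\nu)^d = O(1/b)^d(2\kappa nL^2/\delta)^2$ points,
  which gives the stated running time.

  Now assume \eqref{eq:margin} and fix $x \in S \cap K_i$. One of the radii
  tried for $x$ lies in $[\sqrt{2h_i}, 2\sqrt{2h_i}]$. Every $y \in B$ has
  $\norm{y - w_i}^2 \leq 2g_i(y)$, so $\norm{x - w_i} \leq r$. Some enumerated
  $u$ therefore has $\norm{u - w_i} \leq \nu r/4 \leq \nu\sqrt{h_i/2}$. For this
  $u$ and every $y \in S$,
  \[
    |u^\tp(w_i - y) - g_i(y)| \leq \nu\sqrt{h_i\,g_i(y)} .
  \]
  So $u^\tp(w_i - y)$ is at most $(1+\nu)h_i$ on $S \cap K_i$, and at least
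  $(1-\nu)(1+4\nu)h_i > (1+\nu)h_i$ on $S \setminus K_i$. Hence $S \cap K_i$ is
  one of the initial segments.
\end{proof}

\section{Appendix for One-Versus-All in High Dimensions}
\label{apdx:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
  Write $\xi = Hw_i + Y$ with $H \geq 0$ and $Y \perp w_i$, and let
  $\rho(h)^2 = \max\{0, s_i^2 - 2b_ih - h^2\}$. The density of $H$ is
  proportional to $\rho(h)^{d-1}$. Given $H$, the vector $Y$ is uniform on a
  $(d-1)$-dimensional ball of radius $\rho(H)$. In particular
  $\norm{\xi}^2 \leq H^2 + \rho(H)^2 \leq s_i^2$, so we may assume $t \leq 1$.
  Let $a = t/2$.

  Since $\rho(h + as_i)^2 \leq (1-a^2)\rho(h)^2$ for $h \geq 0$, we have
  $\Pr(H > as_i) \leq (1-a^2)^{(d-1)/2} \leq e^{-a^2d/4}$. By \eqref{eq:ball} in
  dimension $d-1$, we also have $\Pr(|u^\tp Y| > as_i) \leq e^{-a^2d/4}$. The
  first tail bound follows from $|u^\tp\xi| \leq H + |u^\tp Y|$.

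  For the second, \eqref{eq:capvol} gives
  $\Pr(\rho(H) < (1-a)s_i) \leq (1-a)^{d+1}$, and we have
  $\Pr(\norm{Y} < (1-a)\rho(H)) = (1-a)^{d-1}$. These sum to at most
  $2e^{-td/4} \leq 2e^{-t^2d/16}$. Outside the two events,
  $\norm{\xi} \geq (1-a)^2s_i \geq (1-t)s_i$.

  The last statement holds because the density of $P$ conditioned on $K_i$ is at
  most $\kappa/\vol(K_i)$.
\end{proof}

\end{document}
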